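# When Does a Global Scalar Average Save Communication Rounds in Decentralized Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some recent decentralized methods use, besides neighbor messages, one network-wide scalar average per round, and spend it on choosing a stepsize. We show that this channel can also change the order of the communication complexity. We count communication rounds only: agents know the problem constants, share randomness, and have unrestricted local computation. On a graph of diameter $D$, the classical complexity for smooth convex losses is $D\sqrt\kappa$, where $\kappa=LR^2/\varepsilon$. Suppose that the Hessian of the average loss has trace at most $rL$, which always holds with $r$ equal to the dimension $d$. With one scalar of logarithmic length per round and neighbor messages the size of a Hessian, we solve the problem in $\widetilde O(D+(D\sqrt\kappa)^{8/9}r^{1/9})$ expected rounds. Conversely, in dimension $d\ge r\kappa$, no randomized protocol with these message sizes improves on $D\sqrt\kappa$ by more than logarithmic factors once $r\ge D\sqrt\kappa$. The threshold for a speedup is therefore $r\approx D\sqrt\kappa$, on every graph. With neighbor messages of a single vector, we obtain $\widetilde O((D+d)\kappa^{4/9})$ rounds without any trace assumption. The main tool is a structural theorem: after Gaussian smoothing, the nonlinear part of a Lipschitz gradient has a Gaussian width that depends only logarithmically on the dimension.

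## I. Introduction

Let $m\ge2$ agents be the nodes of a fixed, undirected, connected graph of diameter $D$. Agent $i$ holds a smooth convex loss $f_i$, and the agents want to solve
$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1m\sum_{i=1}^m f_i(x). \tag{P}
$$
Let $L$ be the smoothness constant, $R$ a bound on the norm of a minimizer, $\varepsilon$ the target accuracy, and $\kappa:=LR^2/\varepsilon\ge1$. Nesterov's method [2], with gradients summed along a spanning tree, takes $O(D\sqrt\kappa)$ rounds.

Chen, Kuruzov and Scutari [1] consider networks with a second channel, such as a long-range radio, that delivers one **global scalar average** per round. Their method ADOLF uses it to estimate curvature. Their neighbor-only variant has the same rates after a finite transient, provided its iterates stay bounded. This raises a basic question: is the global scalar only a convenience, or can it achieve something that neighbor communication cannot?

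A simple count suggests that the channel is useless when $d\ge D$, since a gradient then crosses the graph at least as fast as it passes through the channel. This count is misleading. We show that $d$ should be compared with the length $D\sqrt\kappa$ of the *whole run*.

### A. Literature review

For **neighbor-only** methods whose iterates stay in the span of observed gradients, the product of network delay and square-root condition number is optimal [3], [4]. Gossip methods attain its spectral version [5], and [6] gives recent lower bounds for time-varying graphs. These bounds do not cover shared random directions or arbitrary messages. The adaptive methods of [1], [7], [8] use global scalars to select stepsizes and do not improve on these rates.

**Scalar-only** methods communicate directional derivatives along shared random directions. They need $O(d\sqrt\kappa)$ scalars [9]. If the Hessians are dominated by a matrix of trace $rL$, CORE [10] needs $O(r\kappa)$ scalars, and its accelerated version needs $\widetilde O(\sqrt{rd\kappa})$ on quadratics. None of these bounds beats $D\sqrt\kappa$ when $r\ge D$. Networks with both local links and a narrow global channel have been studied for graph problems [11].

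**Gaussian smoothing** is the standard tool for reducing the number of adaptive rounds in parallel optimization [12]–[14]. Our outer loop combines the accelerated proximal method of Monteiro and Svaiter [15] with a decreasing smoothing radius, as in [12]. We also use Hessians as control variates [16] and denoising by projection onto a convex set [17]. Measuring a function by the Gaussian width of its set of gradients is due to Eldan [18]. Bounding a data-dependent maximum by mutual information follows Russo and Zou [19].

### B. Main contributions

All results concern the model of Assumptions 1–2 below, in which local computation is free. The notation $\widetilde O$ hides powers of $\log(md\kappa)$.

*1. Fewer rounds than $D\sqrt\kappa$.* With Hessian-sized neighbor messages, $\widetilde O(D+(D\sqrt\kappa)^{8/9}r^{1/9})$ expected rounds suffice (Theorem 2). This is a polynomial improvement for all smooth convex losses in dimension $d\ll D\sqrt\kappa$. With one vector per link and one global scalar per round, the message sizes of [1], the bound is $\widetilde O((D+d)\kappa^{4/9})$ (Corollary 1).

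*2. A structural theorem.* Smooth a Lipschitz gradient at scale $\sigma$ and subtract its linearization. On a ball of radius $\rho$, the remainder is as easy to estimate as if it lived in about $(\rho/\sigma)^2\log d$ dimensions (Theorem 1 and Lemma 2).

*3. A matching threshold.* In dimension $d\ge r\kappa$, we prove a lower bound for all randomized protocols on every graph (Theorem 3). Up to logarithms, it shows that no speedup is possible when $r\ge D\sqrt\kappa$, and none is possible without the global channel when $r\ge\sqrt\kappa$. Between these two values, removing the global scalar costs a polynomial factor.

We determine the threshold but not the exact speedup below it: our upper and lower bounds have exponents $1/9$ and $1/3$.

## II. Algorithm Design and Convergence Analysis

**Assumption 1 (Losses).** Each $f_i$ is convex and $C^2$, with $\nabla^2f_i\preceq L_iI$ and $\frac1m\sum_iL_i\le L$. For some $r\in[1,d]$, we have $\operatorname{tr}\nabla^2f(x)\le rL$ for all $x$. The function $f$ has a minimizer $x^\star$ with $\|x^\star\|\le R$.

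The trace condition is automatic for $r=d$. We write $f^\star=f(x^\star)$ and call $x$ an *$\varepsilon$-solution* if $f(x)-f^\star\le\varepsilon$.

**Assumption 2 (Communication).** In each round, every agent sends at most $S$ bits to each neighbor. It also submits an integer in $[0,2^b/m)$ to the global channel, and all agents learn the sum. Agents know the graph and $L,r,R,\varepsilon$, share a random string, and may perform any computation involving their own loss.

The case $b=0$ is neighbor-only communication. Our algorithm uses $b=\Theta(\log(md\kappa))$, with a sufficiently large constant, and $S=d^2b$. A *tree average* of vectors or $d\times d$ matrices then takes $2D$ rounds on a breadth-first tree. We describe the algorithm in exact arithmetic and treat rounding in Appendix E.

Throughout, $u,u',\theta$ denote standard Gaussian vectors, $\ell:=1+\ln(2d)$, and
$$
(P_vh)(x):=\mathbb E\,h(x+\sqrt v\,u).
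$$
Matrix norms without a subscript are operator norms.

### A. Revisiting the accelerated proximal point method

Fix a target speedup $s\in[1,\sqrt\kappa]$ and set
$$
\lambda=\frac L{s^2},\qquad K=\Big\lceil\frac{3\sqrt\kappa}{s}\Big\rceil,\qquad a_k=\frac k{2\lambda},\qquad A_k=\frac{k(k+1)}{4\lambda},
$$
$$
\Lambda=\sum_{k=1}^K\frac{a_k}{A_k}\le2\ln(K+1),\qquad \sigma_k^2=\frac{R^2}{rL\Lambda A_k},\qquad F_k=P_{\sigma_k^2}f .
$$
Starting from $x^0=z^0=0$, iterate
$$
y^k=\frac{A_{k-1}x^{k-1}+a_kz^{k-1}}{A_k},\qquad x^k=y^k+\Delta^k,\qquad z^k=z^{k-1}-a_k\nabla F_k(x^k), \tag{1}
$$
where $\Delta^k$ is any vector satisfying
$$
\|\nabla F_k(y^k+\Delta^k)+\lambda\Delta^k\|\le\tfrac\lambda2\|\Delta^k\|. \tag{2}
$$
Let $p^k$ be the exact proximal step, that is, the minimizer of $F_k(y^k+\cdot)+\frac\lambda2\|\cdot\|^2$.

**Lemma 1.** *Under Assumption 1, every sequence satisfying (1)–(2) obeys*
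$$
f(x^K)-f^\star\le\frac\varepsilon2,\qquad \sum_{k=1}^K\frac{\|p^k\|^2}{\sigma_k^2}\le6rs^2\Lambda .
$$

*Proof.* See Appendix A.

The second bound depends on $\kappa$ only through a logarithm. Suppose that step $k$ could be computed with about $\|p^k\|^2/\sigma_k^2$ scalars. The whole run would then need about $r$ scalars, up to powers of $s$. The next subsection shows that this is possible.

### B. The nonlinear part of a smoothed gradient

Let $h$ be $C^2$ with $0\preceq\nabla^2h\preceq LI$. For $\sigma,\rho>0$ define
$$
N(x):=\nabla P_{\sigma^2}h(x)-\nabla P_{\sigma^2}h(0)-H_0x,\qquad H_0:=\nabla^2P_{\sigma^2}h(0),
$$
and let $\mathcal K$ be the convex hull of $\{N(x):\|x\|\le\rho\}$. This set is compact and lies in the ball of radius $L\rho$.

**Theorem 1 (width of the nonlinear part).** *For every such $h$,*
$$
\mathbb E\sup_{\|x\|\le\rho}\langle\theta,N(x)\rangle\le 3\sqrt\ell\,\frac{L\rho^2}{\sigma}.
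$$

*Proof.* See Appendix B.

For comparison, the linear map $x\mapsto Lx$ gives a width of order $L\rho\sqrt d$. Subtracting the linear part replaces $\sqrt d$ by $\sqrt\ell\,\rho/\sigma$.

A set of small width can be used for denoising. Suppose that $x$ is observed only through $q\ge1$ numbers $c_j=\langle u_j,x\rangle$, where the $u_j$ are known independent standard Gaussian vectors. Put
$$
w=\frac1q\sum_jc_ju_j,\qquad v=\min\Big\{\frac1{q^2}\sum_jc_j^2,\ \frac{\sigma^2}2\Big\},
$$
$$
\widehat N=\Pi_{\mathcal K}\big(\nabla P_{\sigma^2-v}h(w)-\nabla P_{\sigma^2}h(0)-H_0w\big), \tag{3}
$$
where $\Pi_{\mathcal K}$ is the Euclidean projection. For $q=0$ put $\widehat N=0$. The error $w-x$ is nearly Gaussian with variance $v$ per coordinate, so (3) lets it supply part of the smoothing.

**Lemma 2.** *There is an absolute constant $C_0$ such that, for all $q\ge0$ and $\|x\|\le\rho$,*
$$
\mathbb E\|\widehat N-N(x)\|^2\le\frac{C_0\,\ell L^2\rho^4}{\sigma^2(q+1)} .
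$$

*Proof.* See Appendix C.

### C. Decentralization of the proximal step

Fix $k$ and drop it from the notation. One tree average gives every agent $g=\nabla F(y)$ and $H=\nabla^2F(y)$. Let $N_i$ be the map $N$ associated with $h=f_i(y+\cdot)$. The proximal objective $\varphi(\Delta)=F(y+\Delta)+\frac\lambda2\|\Delta\|^2$ satisfies
$$
\nabla\varphi(\Delta)=g+(H+\lambda I)\Delta+\frac1m\sum_iN_i(\Delta).
$$

We run gradient descent on $\varphi$ *without any agent knowing the iterate*. The iterate is the mean $\Delta_t=\frac1m\sum_i\Delta_{i,t}$ of private shares, which start at zero and follow
$$
\Delta_{i,t+1}=\Delta_{i,t}-\eta\big(g+(H+\lambda I)\Delta_{i,t}+\widehat N_{i,t}\big),\qquad \eta=\frac1{L+\lambda}. \tag{4}
$$
The affine part commutes with averaging, so it needs no communication.

For the nonlinear part, the agents draw $q$ fresh shared Gaussian vectors. They obtain
$$
c_j=\frac1m\sum_i\langle u_j,\Delta_{i,t}\rangle=\langle u_j,\Delta_t\rangle
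$$
from $q$ global scalar averages. Agent $i$ then computes its estimate $\widehat N_{i,t}$ of $N_i(\Delta_t)$ by (3).

With $\beta=s^2$ and a trial radius $\rho$, the parameters are
$$
n=\big\lceil(1+\beta)\ln(200(1+\beta)^2)\big\rceil,\qquad \delta=\frac1{400n},\qquad q=\Big\lfloor\frac{C_0\ell\rho^2}{\sigma^2\delta^2}\Big\rfloor .
$$
Also let $J=\lceil2\log_2(1+\beta)\rceil+1$.

> **Algorithm 1: Accelerated proximal method with private shares**
>
> **Data:** $s\in[1,\sqrt\kappa]$ and $x^0=z^0=0$. For $k=1,\dots,K$:
>
> **(S.1) Linearization.** Form $y^k$ and obtain $g,H$ by a tree average. If $g=0$, set $\Delta^k=0$ and go to (S.3).
>
> **(S.2) Proximal step.** A *sweep* makes $J$ attempts at each radius $\rho=2^{j+2}\eta\|g\|$, for $j=0,\dots,\lceil\log_2(1+\beta)\rceil$ in increasing order. Repeat sweeps, stopping at the first accepted attempt. An *attempt* has three steps:
> 1. Draw a shared index $t$ uniformly from $\{n,\dots,2n-1\}$ and run $t$ steps of (4) from zero.
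> 2. Obtain $\Delta_t$, and then $\nabla F_k(y^k+\Delta_t)$, by two tree averages.
> 3. Accept $\Delta^k=\Delta_t$ if (2) holds.
>
> **(S.3) Update.** Compute $x^k$ and $z^k$ by (1).

**Lemma 3.** *Under Assumption 1, conditionally on the past, iteration $k$ uses in expectation $O(J^2)$ tree averages and $O(\ell Jn^3\|p^k\|^2/\sigma_k^2)$ global scalar averages.*

*Proof.* See Appendix D.

### D. Convergence guarantees

#### 1) Convex losses

**Theorem 2 (upper bound).** *Let Assumptions 1–2 hold with $b=\Theta(\log(md\kappa))$ and $S=d^2b$. For every $s\in[1,\sqrt\kappa]$, Algorithm 1, rounded as in Appendix E, gives all agents an $\varepsilon$-solution with probability one. Its expected number of rounds is*
$$
\widetilde O\Big(\frac{D\sqrt\kappa}{s}+rs^8\Big). \tag{5}
$$
*Consequently, (P) can be solved in $\widetilde O\big(D+(D\sqrt\kappa)^{8/9}r^{1/9}\big)$ expected rounds.*

*Proof.* See Appendix E.

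**Corollary 1 (one vector per link).** *If instead $S=db$, then $\widetilde O((D+d)\kappa^{4/9})$ expected rounds suffice, with no restriction on the trace.*

*Proof.* Pipelining the $d$ columns of a matrix, a tree average takes at most $2D+d$ rounds. So (5) holds with $D+d$ in place of $D$. Take $r=d$ and $s=\kappa^{1/18}$. ∎

#### 2) Strongly convex losses

**Corollary 2 (linear rate).** *If $f$ is also $\mu$-strongly convex, the bounds of Theorem 2 and Corollary 1, with $\kappa=8L/\mu$ and multiplied by $j$, suffice to reach $\|x-x^\star\|\le2^{-j}R$.*

*Proof.* A run with $\varepsilon=\mu R^2/8$ ends within $R/2$ of $x^\star$. Recenter at its output, halve $R$, and repeat. ∎

## III. Limits of Global Scalar Averages

The next result places no restriction on what the agents compute or how they encode their messages.

**Theorem 3 (lower bound).** *There is an absolute constant $c>0$ with the following property. Fix any connected graph, parameters $L,R,\varepsilon,r$, and a dimension $d\ge r\kappa$. Suppose that a protocol obeying Assumption 2 runs for $T$ rounds and, on every instance satisfying Assumption 1, gives each agent an $\varepsilon$-solution with probability at least $2/3$. Then*
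$$
T\ge D\Big(c\,\min\Big\{\sqrt\kappa,\ \Big(\frac{r\kappa}{B}\Big)^{1/3}\Big\}-3\Big),\qquad B:=bD+\log_2(2mS\kappa).
$$

*Proof.* See Appendix F.

*The threshold.* Take the message sizes of Theorem 2 and $d\ge r\kappa$, so that $B=\widetilde O(D)$. Let $\gamma=D\sqrt\kappa/r$ and ignore logarithmic factors.

- If $\gamma\le1$, the optimal number of rounds is $D\sqrt\kappa$.
- If $1<\gamma\le\kappa^{3/2}$, the optimal speedup over $D\sqrt\kappa$ lies between $\gamma^{1/9}$ and $\gamma^{1/3}$.

*The price of removing the global scalar.* Let $\kappa$ exceed an absolute constant. For $b=0$, Theorem 3 gives $\Omega(D\sqrt\kappa)$ as soon as $r\ge\sqrt\kappa\log_2(2mS\kappa)$ and $d\ge r\kappa$. At this value of $r$, Theorem 2 gives $\widetilde O(D+D^{8/9}\sqrt\kappa)$.

A separation also holds with single-vector messages and no trace assumption. Let $d=D\ge\kappa^{3/2}\log_2(2mS\kappa)$. Theorem 3 with $r=d/\kappa$ shows that every neighbor-only protocol needs $\Omega(D\sqrt\kappa)$ rounds. With the global scalar, Corollary 1 needs only $\widetilde O(D\kappa^{4/9})$.

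*The role of local computation.* We do not know how to compute the projection in (3) efficiently. It can be avoided in a smaller range of $r$. If $\operatorname{tr}\nabla^2f_i\le rL_i$ for every $i$, one may project onto the ball of radius $L_i\rho$ instead. This adds $\widetilde O(r\kappa^{1/4}s^{9/2})$ rounds to (5), as shown in Appendix E. Each agent then needs only linear algebra and Gaussian averages of its own gradient, and a polynomial speedup remains for $r\ll D\kappa^{1/4}$.

*What remains open.* The threshold is sharp in $r$ for $d\ge r\kappa$ and Hessian-sized messages. We do not claim that it is sharp in terms of $d$ alone, or for single-vector messages. Unlike the methods of [1], Algorithm 1 also needs global smoothness and known constants.

## Appendix A. Proof of Lemma 1

By the heat equation, $\partial_vP_vf=\frac12P_v\operatorname{tr}\nabla^2f\in[0,rL/2]$. Hence $f\le F_k\le f+rL\sigma_k^2/2$, and $F_k\le F_{k-1}$ for $k\ge2$.

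Put $g^k=\nabla F_k(x^k)$. Convexity and (1) give
$$
A_kF_k(x^k)\le A_{k-1}F_k(x^{k-1})+a_kF_k(x^\star)+A_k\langle g^k,\Delta^k\rangle+a_k\langle g^k,z^{k-1}-x^\star\rangle .
$$
The last term equals $\frac12\|z^{k-1}-x^\star\|^2-\frac12\|z^k-x^\star\|^2+\frac12a_k^2\|g^k\|^2$. Since $\lambda a_k^2\le A_k$, condition (2) yields
$$
A_k\langle g^k,\Delta^k\rangle+\tfrac12a_k^2\|g^k\|^2\le\frac{A_k}{2\lambda}\big(\|g^k+\lambda\Delta^k\|^2-\lambda^2\|\Delta^k\|^2\big)\le-\tfrac38\lambda A_k\|\Delta^k\|^2 .
$$
Sum these inequalities and use $\sum_{k\le K}a_krL\sigma_k^2/2=R^2/2$. For every $k\le K$,
$$
A_k\big(f(x^k)-f^\star\big)+\tfrac12\|z^k-x^\star\|^2+\tfrac38\lambda\sum_{j\le k}A_j\|\Delta^j\|^2\le R^2. \tag{6}
$$
The first claim follows because $A_K\ge2R^2/\varepsilon$.

By (2) and $\lambda$-strong convexity, $\|\Delta^k-p^k\|\le\frac12\|\Delta^k\|$. Therefore
$$
\sum_k\frac{\|p^k\|^2}{\sigma_k^2}\le\frac94\cdot\frac{rL\Lambda}{R^2}\sum_kA_k\|\Delta^k\|^2\le6rs^2\Lambda .\qquad∎
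$$

## Appendix B. Proof of Theorem 1

Here and in Appendix C we use three known inequalities.

**(G1)** For symmetric $d\times d$ matrices $T_j$, we have $\mathbb E\|\sum_j\theta_jT_j\|^2\le2\ell\,\|\sum_jT_j^2\|$. This follows by integrating the tail bound for matrix Gaussian series [20, Thm. 4.1.1].

**(G2)** Any law $\nu$ on $\mathbb R^d$ can be coupled with $\mathcal N(0,I)$ so that the mean squared distance is at most $2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))$ [21].

**(G3)** If $Z$ is a Lipschitz map into a finite-dimensional space, $\Psi$ is convex, and $u,u'$ are independent, then $\mathbb E\Psi(Z(u)-\mathbb EZ(u))\le\mathbb E\Psi(\frac\pi2\nabla Z(u)u')$ [22, Thm. 2.2].

**Step 1: third derivatives.** Let $T=\nabla^3P_vh(w)$. Write $T[e]$ for the matrix obtained by contracting one index with $e$. Gaussian integration by parts gives
$$
T[e]=v^{-1/2}\,\mathbb E\big[(\nabla^2h(w+\sqrt v\,u)e)\,u^\top\big].
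$$
The coordinates of $u$ are orthonormal in $L^2$, so Bessel's inequality gives the first of the following bounds:
$$
\|T[e]\|_F\le\frac{L\|e\|}{\sqrt v},\qquad \mathbb E\|T[\theta]\|^2\le\frac{2\ell L^2}{v}. \tag{7}
$$
For the second, let $T_j$ be the coordinate slices of $T$. By symmetry of $T$, we have $e^\top(\sum_jT_j^2)e=\|T[e]\|_F^2$. Now apply (G1).

**Step 2: a path that carries little information.** Replacing $h$ by $h(\sigma\,\cdot)/\sigma^2$, we may assume $\sigma=1$. Let $x=x(\theta)$ be a measurable maximizer of $\langle\theta,N(x)\rangle$ over $\|x\|\le\rho$. For $t\in[0,1]$ let $W_t=tx+B_t$, where $(B_t)$ is a standard Brownian motion independent of $\theta$. Define
$$
\Gamma(W):=\int_0^1\big(\nabla^2P_{1-t}h(W_t)-H_0\big)\,dt .
$$
Then $\|\Gamma(W)\|\le L$. Since $\mathbb E[\nabla^2P_{1-t}h(W_t)\mid\theta]=\nabla^2P_1h(tx)$, we have $N(x)=\mathbb E[\Gamma(W)x\mid\theta]$. It therefore suffices to bound $\mathbb E\,\theta^\top\Gamma(W)x$.

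By the Cameron–Martin formula, the law of $W$ given $\theta$ has relative entropy $\|x\|^2/2$ with respect to Wiener measure. Hence the mutual information of $\theta$ and $W$ is at most $\rho^2/2$. Apply (G2) to the law of $\theta$ given $W$. This produces a standard Gaussian vector $\theta'$, *independent of $W$*, with
$$
\mathbb E\|\theta-\theta'\|^2\le\rho^2 .
$$
Let $\zeta=\theta'+\xi$, where $\xi$ is a standard Gaussian vector independent of everything else. Put $X=\zeta^\top\Gamma(W)x$. Then
$$
\mathbb E\,\theta^\top\Gamma(W)x=\mathbb EX+\mathbb E(\theta-\theta')^\top\Gamma(W)x\le\mathbb EX+L\rho^2. \tag{8}
$$

**Step 3: comparison with a martingale.** Let $\mathbb P$ be the joint law of $(\theta,W,\zeta)$. Define a reference law $\mathbb P_0$ as follows: $\theta$ is standard Gaussian, $\zeta\sim\mathcal N(\theta,I)$ given $\theta$, and $W$ is a Brownian motion independent of both. By the chain rule and convexity of relative entropy,
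$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\tfrac12\mathbb E\|x\|^2+\tfrac12\mathbb E\|\theta'-\theta\|^2\le\rho^2 .
$$

Put $T_t=\nabla^3P_{1-t}h(W_t)$. Under $\mathbb P_0$, the process $\nabla^2P_{1-t}h(W_t)$ is a bounded martingale with differential $T_t[dW_t]$. Integrating in $t$ gives
$$
X=\int_0^1(1-t)\,\big\langle T_t[\zeta]x,\ dW_t\big\rangle\qquad\mathbb P_0\text{-a.s.}
$$
Given $(\theta,\zeta)$, this stochastic integral has quadratic variation
$$
Q=\int_0^1(1-t)^2\|T_t[\zeta]x\|^2dt .
$$
Thus $\mathbb E_0\exp(\alpha X-\alpha^2Q/2)\le1$ for every $\alpha>0$.

Both $X$ and $Q$ are defined pathwise, and both are integrable under $\mathbb P$. The Donsker–Varadhan inequality now gives
$$
\alpha\,\mathbb EX\le\rho^2+\tfrac12\alpha^2\,\mathbb EQ .
$$
Under $\mathbb P$, the vector $\zeta\sim\mathcal N(0,2I)$ is independent of $W$. By (7),
$$
\mathbb EQ\le\rho^2\int_0^1(1-t)^2\,\frac{4\ell L^2}{1-t}\,dt=2\ell L^2\rho^2 .
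$$
Taking $\alpha=1/(\sqrt\ell L)$ gives $\mathbb EX\le2\sqrt\ell L\rho^2$. Together with (8), this proves the theorem. ∎

## Appendix C. Proof of Lemma 2

By (7), for every $x'\in\mathbb R^d$,
$$
\|\nabla N(x')\|_F\le L\|x'\|/\sigma. \tag{9}
$$
In particular $\|N(x)\|\le L\rho^2/(2\sigma)$, which settles $q=0$. The case $x=0$ is trivial.

Let $q\ge1$, $e=x/\|x\|$, and $\alpha=\sum_jc_j^2/(q\|x\|^2)$, so that $q\alpha\sim\chi^2_q$. The event $\alpha\|x\|^2/q>\sigma^2/2$ has probability at most $2\rho^2/(q\sigma^2)$. The error is always at most $2L\rho$, so this event contributes at most $8L^2\rho^4/(q\sigma^2)$.

Now condition on $(c_j)$ outside this event. Then
$$
v=\alpha\|x\|^2/q,\qquad w=\alpha x+\sqrt v\,u_\perp ,
$$
where $u_\perp$ is standard Gaussian on $e^\perp$. Complete it to a standard Gaussian vector $u=u_\perp+\xi e$, with an independent scalar $\xi$. Put $H_1=\nabla^2P_{\sigma^2}h(\alpha x)$ and
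$$
Z(u)=\nabla P_{\sigma^2-v}h(\alpha x+\sqrt v\,u)-\nabla P_{\sigma^2}h(\alpha x)-\sqrt v\,H_1u .
$$
Then $\mathbb EZ(u)=0$.

Let $\Phi(w)$ be the argument of the projection in (3). We have
$$
\Phi(w+\sqrt v\,\xi e)=N(\alpha x)+\sqrt v\,(H_1-H_0)u+Z(u).
$$
Averaging over $\xi$ gives $\Phi(w)=N(x)+\bar Z+E$, where $\bar Z=\mathbb E_\xi Z(u)$ and
$$
E=\big[N(\alpha x)-N(x)\big]+\sqrt v\,(H_1-H_0)u_\perp+\big[\Phi(w)-\mathbb E_\xi\Phi(w+\sqrt v\,\xi e)\big].
$$

*The term $E$.* Use (9) for the first two summands, and Taylor's formula with (7) for the third. Their conditional mean squares are at most $L^2\rho^4/\sigma^2$ times
$$
(\alpha^2-1)^2/4,\qquad \alpha^3/q,\qquad \alpha^2/q^2,
$$
respectively. Each of these has expectation $O(1/q)$. Since $\Pi_{\mathcal K}$ is nonexpansive, it remains to bound the error of $\widetilde N:=\Pi_{\mathcal K}(N(x)+\bar Z)$.

*The term $\bar Z$.* Because $N(x)\in\mathcal K$, the projection inequality gives $\|\widetilde N-N(x)\|^2\le\langle\bar Z,\widetilde N-N(x)\rangle$. Apply in turn $\mathbb E\bar Z=0$, Jensen's inequality, (G3), and the Sudakov–Fernique inequality:
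$$
\mathbb E\|\widetilde N-N(x)\|^2\le\mathbb E\sup_{z\in\mathcal K}\langle Z(u),z\rangle\le\frac\pi2\,\mathbb E\|\nabla Z(u)\|\cdot\mathbb E\sup_{z\in\mathcal K}\langle u',z\rangle. \tag{10}
$$
Here $\nabla Z(u)=\sqrt v\,(\nabla^2P_{\sigma^2-v}h(\alpha x+\sqrt v\,u)-H_1)$ is a centered random matrix. Apply (G3) again, now with the operator norm, and then (7):
$$
\mathbb E\|\nabla Z(u)\|\le\frac\pi2\,v\,\sqrt{\frac{2\ell L^2}{\sigma^2-v}}\le\frac{\pi v\sqrt\ell L}{\sigma}.
$$
By Theorem 1, the right side of (10) is at most $15\,\ell vL^2\rho^2/\sigma^2$. Finally, $\mathbb Ev\le\rho^2/q$. ∎

## Appendix D. Proof of Lemma 3

Write $p=p^k$. We first show that an attempt with $4\|p\|\le\rho\le8\|p\|$ is accepted with probability at least $9/16$.

For the analysis, run (4) for $2n$ steps. The mean of the shares satisfies
$$
\Delta_{t+1}=\Delta_t-\eta\big(\nabla\varphi(\Delta_t)+e_t\big),\qquad e_t=\frac1m\sum_i\big(\widehat N_{i,t}-N_i(\Delta_t)\big).
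$$
Put $\nu=\delta L\rho$. If $\|\Delta_t\|\le\rho$, then Lemma 2, applied with $L_i$, and Minkowski's inequality give $\mathbb E[\|e_t\|^2\mid\text{past}]\le\nu^2$.

Consider the sum of $\|e_t\|^2$ over those $t<2n$ that precede the first exit from the ball of radius $\rho$. By Markov's inequality, it is at most $8n\nu^2$ with probability at least $3/4$. We work on this event.

*The iterates stay in the ball.* An exact gradient step is nonexpansive and fixes $p$. Up to and including the first exit, we therefore have
$$
\|\Delta_t\|\le2\|p\|+\eta\sum_{j<t}\|e_j\|\le\frac\rho2+4n\eta\nu<\rho .
$$
So no exit occurs.

*Most iterates pass the test.* Let $G_t=\varphi(\Delta_t)-\varphi(p)$. Smoothness gives
$$
G_{t+1}\le G_t-\tfrac\eta2\|\nabla\varphi(\Delta_t)\|^2+\tfrac\eta2\|e_t\|^2 .
$$
For $t<n$, use $\|\nabla\varphi(\Delta_t)\|^2\ge2\lambda G_t$ and $G_0\le\|p\|^2/(2\eta)$. For $t\ge n$, telescope. This yields
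$$
\sum_{t=n}^{2n-1}\|\nabla\varphi(\Delta_t)\|^2\le(1-\eta\lambda)^n\frac{\|p\|^2}{\eta^2}+8n\nu^2\le\frac{n\lambda^2\|p\|^2}{100}.
$$
The last step uses $1/\eta=(1+\beta)\lambda$, the choice of $n$, and $\nu\le\lambda\|p\|/50$.

Hence at least three quarters of these indices satisfy $\|\nabla\varphi(\Delta_t)\|\le\lambda\|p\|/5$. For such an index, strong convexity gives $\|\Delta_t\|\ge\frac45\|p\|$. Thus $\|\nabla\varphi(\Delta_t)\|\le\frac\lambda4\|\Delta_t\|$, which is (2) with a factor of two to spare.

*Cost.* Since $\eta\|g\|\le\|p\|\le\|g\|/\lambda$, every sweep contains a radius in $[4\|p\|,8\|p\|]$, and all its radii are at most $8(1+\beta)\|p\|$. All $J$ attempts at the good radius fail with probability at most $2^{-J}\le\frac12(1+\beta)^{-2}$.

It follows that the expected number of attempts is $O(J^2)$, and the expected sum of $\rho^2$ over all attempts is $O(J\|p\|^2)$. Each attempt uses two tree averages and at most $2nq=O(\ell n^3\rho^2/\sigma^2)$ scalar averages. ∎

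## Appendix E. Proof of Theorem 2

**Exact arithmetic.** Every accepted step satisfies (2), so the output is an $\varepsilon$-solution by Lemma 1. By Lemmas 1 and 3, the expected number of rounds is
$$
O\big(KJ^2D+\ell Jn^3rs^2\Lambda\big).
$$
This is (5), because $n=\widetilde O(s^2)$. If $r\le D\sqrt\kappa$, choose $s=\min\{\sqrt\kappa,(D\sqrt\kappa/r)^{1/9}\}$. Otherwise $D\sqrt\kappa\le(D\sqrt\kappa)^{8/9}r^{1/9}$, and Nesterov's method on the tree gives the last claim.

**Rounding.** Scale so that $L=R=1$. Call a quantity *polynomial* if it is bounded by a fixed power of $md\kappa$. Let $\omega=(md\kappa)^{-C}$ for a large constant $C$. We make three changes:

- Take $\Delta^k=0$ whenever $\|g\|\le\omega$.
- Add $\omega$ to the right side of (2).
- Round every number that is averaged to a multiple of $\omega^C$.

*Correctness.* Squaring the relaxed test gives the bound $\frac12\lambda^2\|\Delta^k\|^2+O(\omega^2)$. In Appendix A, this replaces $\frac38$ by $\frac14$. The relaxed test and the rounded gradients add terms of size $\omega$ times a polynomial. By induction on $k$, inequality (6) holds with $\frac14$ in place of $\frac38$ and $2R^2$ on the right. The output is therefore still an $\varepsilon$-solution. Also $\|p^k\|\le\frac32\|\Delta^k\|+O(\omega/\lambda)$, so the second bound of Lemma 1 changes by at most a constant factor.

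*Word length.* In the same induction, (6) shows that $y^k$ is polynomial. So are $g$, $H$, the trial radii and $q$, since $\|g\|\le\|y^k-x^\star\|+\sigma_k\sqrt d$. Whatever the values $c_j$, we have $\|\widehat N_{i,t}\|\le L_i\rho$, and the linear part of (4) is nonexpansive. Thus $\Delta_t$ and the gradient used in the test are always polynomial. The $u_j$ and $c_j$ are polynomial except with probability $1/100$ per attempt, and that event can only waste the attempt.

An integer sum known to be polynomial can be recovered from the residues of its summands modulo a polynomial number, however large the summands are. The agents transmit these residues, so $b=O(\log(md\kappa))$ suffices.

*Acceptance.* By (7) and the heat equation, $\|\partial_v\nabla P_vh\|\le L\sqrt{d/v}$. Hence (3) is Lipschitz in $(c_j)$ with a polynomial constant. Attempts occur only when $\|p\|\ge\omega/4$. For large $C$, the rounding errors are therefore negligible compared with $\nu$ and with the slack in Appendix D. An attempt at the good radius is still accepted with probability at least $1/2$, which is all that the cost analysis uses. ∎

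**The variant without $\Pi_{\mathcal K}$.** If $\operatorname{tr}\nabla^2h\le rL$, Bessel's inequality gives $\|\nabla^3P_vh\|_F^2\le rL^2/v$. Two applications of the Gaussian Poincaré inequality then give $\mathbb E\|Z(u)\|^2\le2v^2rL^2/\sigma^2$.

Using this in place of (10) adds $O(rL^2\rho^4/(\sigma^2(q+1)^2))$ to the bound of Lemma 2. It suffices to increase $q$ by $O(\sqrt r\,\rho/(\sigma\delta))$. By Lemma 1 and Cauchy–Schwarz, $\sum_k\|p^k\|/\sigma_k\le\sqrt{6Krs^2\Lambda}$. The additional cost is therefore $\widetilde O(n^2\sqrt r\sqrt{Krs^2})=\widetilde O(r\kappa^{1/4}s^{9/2})$.

## Appendix F. Proof of Theorem 3

We reduce from pointer chasing. Alice holds a map $\pi_A:[M]\to[M]$, and Bob holds a map $\pi_B:[M]\to[M]$. Let $\pi_j=\pi_A$ for odd $j$ and $\pi_j=\pi_B$ for even $j$. Set $i_0=1$ and $i_j=\pi_j(i_{j-1})$. We use the following weak form of the theorem of Nisan and Wigderson [23].

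**(PC)** *For $k\ge8$, a public-coin protocol that uses at most $k/2$ messages and finds $i_k$ with probability at least $2/3$ on every input communicates $\Omega(M/k^2)-O(k\log M)$ bits.*

Let $k=\lfloor4c\min\{\sqrt\kappa,(r\kappa/B)^{1/3}\}\rfloor$. The theorem is trivial if $k<8$. Otherwise let $a=50k$ and $M=2^{\lceil C_1B\rceil}$, where $C_1$ is a large constant.

**Step 1: the losses.** Fix unit vectors $v_1,\dots,v_M\in\mathbb R^{d'}$ with $|\langle v_i,v_{i'}\rangle|\le1/a$ for $i\ne i'$. A random choice shows that they exist with $d'=O(a^2\log M)$. Write $x=(x_1,\dots,x_k)\in(\mathbb R^{d'})^k$, put $x_0:=av_1$, and define
$$
e_j(x)=\max\Big\{0,\ \max_{i\in[M]}\big(\langle v_i,x_{j-1}\rangle-\langle v_{\pi_j(i)},x_j\rangle\big)\Big\}.
$$

We smooth $e_j$ in two stages.

1. Replace the maximum of $M+1$ affine functions by their log-sum-exp at temperature $1/\ln(M+1)$. This raises the value by at most $1$. The result is $\sqrt2$-Lipschitz, and its Hessian has trace at most $2\ln(M+1)$.
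2. Take the Moreau envelope with parameter $1$, and add $1$. The envelope lowers the value by at most $1$. Its Hessian is $U(I+U)^{-1}$, where $U$ is the previous Hessian at the proximal point.

We obtain a smooth convex function $\psi_j$ of $(x_{j-1},x_j)$ with
$$
e_j\le\psi_j\le e_j+2,\qquad \nabla^2\psi_j\preceq I,\qquad \operatorname{tr}\nabla^2\psi_j\le2\ln(M+1).
$$
Set
$$
f_A=\sum_{j\text{ odd}}\psi_j+\frac{\|x_k\|^2}{2a}+\frac{\|x\|^2}{2a^2},\qquad f_B=\sum_{j\text{ even}}\psi_j .
$$
Choose two agents $i_A,i_B$ at distance $D$. Give them the losses $mf_A$ and $mf_B$, and give all other agents the zero loss. Then $f=f_A+f_B$.

Terms $\psi_j$ of equal parity involve disjoint blocks, so the mean smoothness constant is at most $3$. Moreover,
$$
\operatorname{tr}\nabla^2f\le2k\ln(M+1)+\frac{d'}a+\frac{kd'}{a^2}=O(kB).
$$

**Step 2: an approximate minimizer reveals $i_k$.** At the point with blocks $x_j=av_{i_j}$, every $e_j$ is at most $2$. Hence $f^\star\le a/2+9k/2$. For arbitrary $x$, choose $i=i_{j-1}$ in $e_j$ and telescope:
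$$
f(x)\ge a-\langle v_{i_k},x_k\rangle+\frac{\|x_k\|^2}{2a}+\frac{\|x\|^2}{2a^2}=\frac a2+\frac{\|x_k-av_{i_k}\|^2}{2a}+\frac{\|x\|^2}{2a^2}.
$$
This has two consequences. First, $\|x^\star\|^2\le R_0^2:=9ka^2$. Second, $f(x)-f^\star\le k$ implies $\|x_k-av_{i_k}\|^2\le11ka<a^2/4$. The points $av_i$ are more than $a$ apart, so such an $x$ determines $i_k$.

Now replace each loss $f_i(x)$ by $(\varepsilon/k)f_i(R_0x/R)$. The minimizer then has norm at most $R$, and every $\varepsilon$-solution determines $i_k$. The mean smoothness is $O(k^2)L/\kappa$, the trace is $O(k^3B)L/\kappa$, and the dimension is $kd'=O(k^3B)$. For small $c$, these are at most $L$, $rL$ and $r\kappa$, respectively. After padding with unused coordinates, the instance satisfies Assumption 1 in dimension $d$.

**Step 3: simulating the network.** Alice knows the loss of $i_A$, and Bob knows that of $i_B$. Treat all randomness as public, and divide the $T$ rounds into $\lceil T/D\rceil$ epochs of at most $D$ rounds. We maintain the following invariant: at the start of each epoch, both players know everything that $i_A$ and $i_B$ have sent or submitted so far. They therefore know the states of all other agents.

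Within an epoch, the global channel has at most $2^{bD}$ possible output sequences. Fix one of them. No neighbor message sent by $i_B$ in this epoch can influence anything that $i_A$ sends in it, because their distance is $D$. So Alice can compute all messages and submissions of $i_A$ for that sequence. Bob can do the same for $i_B$.

The players exchange these lists for all $2^{bD}$ sequences. This takes two messages of at most $2^{bD}D(mS+b)\le2^{2B}$ bits each. Both can then replay the epoch round by round and determine the true channel outputs, which restores the invariant.

At the end, Alice computes the output of $i_A$, decodes $i_k$, and announces it. The protocol uses $2\lceil T/D\rceil+1$ messages. If this number were at most $k/2$, the total communication would be at most $k2^{2B}+\log_2M$ bits. Since $k^2\le\kappa\le2^B$, this contradicts (PC) when $C_1$ is large. Hence $T>D(k/4-3/2)$, which proves the theorem. ∎
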